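# More Voters Can Hurt: The Tight Noise Floor of Sparse-SignSGD with Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the S³GD-MV algorithm of Park and Lee, each of $M$ workers sends the signs of the $K$ largest of its $N$ error-compensated gradient components, and a server takes a majority vote. Their analysis predicts that more workers and sparser messages both suppress gradient noise. We determine how much suppression is possible for unbiased gradients of bounded variance. Let $\gamma=K/N$, let $\eta\in[0,1]$ be the error weight, and let $B$ be the batch size. For $1/M\le\gamma\le1/32$ and a common variance bound on all coordinates, the smallest $\ell_1$ gradient norm that the algorithm is guaranteed to reach is

$$\Theta\!\left(\sqrt{M}\cdot\frac{\gamma+1-\eta}{\sqrt\gamma}\cdot\frac{\|\boldsymbol\sigma\|_1}{\sqrt B}\right).$$

This floor *grows* with the number of workers. At the best weight, $\eta=1$, its coefficient is $\sqrt{MK/N}$. Below that level the loss can diverge on a convex problem, even when all workers sample independently from one distribution. The matching upper bound holds for non-convex losses and assumes nothing about which coordinates are selected.

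## 1 Introduction

Sign quantization and top-$K$ sparsification are two standard ways to shorten the messages of distributed stochastic gradient descent. Park and Lee [1] combine them in S³GD-MV. A worker votes only on the coordinates where its accumulated gradient is largest, and abstains elsewhere. They argue that this "representative democracy" decodes signs more reliably than the full vote of signSGD [2].

Their convergence theorem quantifies the gain. With batch size equal to the horizon $T$, its noise term is $\|\boldsymbol\sigma\|_1/\sqrt T$ times a coefficient that is at most 2 and, for fixed $\gamma$, vanishes as $M$ grows. The theorem assumes that top-$K$ selects coordinates uniformly, and its proof treats the selections of different workers as independent. These are hypotheses about the algorithm's own behavior. We ask which coefficient can be guaranteed from hypotheses about the learning problem alone.

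The answer increases with $M$. Workers with similar gradients tend to select the same coordinates in the same rounds. Their correct votes then coincide and produce a single step. A worker that has drawn an outlier votes out of turn, meets no opposition, and also produces a full step. Additional workers can therefore add wrong steps without adding correct ones. We determine the worst-case size of this effect.

### 1.1 Related Works

**Quantization:** Bernstein et al. [2] show that majority vote is no worse than a single worker in their bound, and gains $1/\sqrt M$ under symmetric unimodal noise. Skewed noise is known to make sign descent move uphill [3]. We use that idea for bounded $M$. Tao, Yu and Zhang [4] give matching bounds for single-node signSGD. Jiang, Li and Zhang [5] exhibit a gradient floor for a randomized majority vote among three heterogeneous workers. In these results no worker abstains.

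**Sparsification:** Top-$K$ with error memory converges when magnitudes are transmitted [6], [7]. Without memory it can diverge on heterogeneous data [8]. Chen et al. [9] observed empirically that the memories of different workers are correlated, and used this to share index sets. Our lower bound shows the cost of such correlation under a vote.

**Sparsification combined with quantization:** The closest work is [1]. Jin et al. [10] bound the error of a ternary majority vote when, in the given round, correct votes are more likely than wrong ones. Our instances violate that condition on the coordinates that are not due for selection. We know of no earlier lower bound for S³GD-MV.

**Noise floors:** Koloskova, Hendrikx and Stich [11] determine the floor of clipped SGD, using rare outliers for the lower bound. Our pair of theorems follows the form of theirs. As in [4], the hard instance may depend on the learning rate.

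### 1.2 Contributions

Throughout, we write

$$\Phi=\sqrt{M/\gamma}\,(\gamma+1-\eta).$$

- We show that for $1/M\le\gamma\le1/32$, no constant learning rate guarantees accuracy below $c\,\Phi\|\boldsymbol\sigma\|_1/\sqrt B$ (Theorem 1). For $\eta=1$, the default in [1], the instance uses ordinary IID mini-batches of any prescribed size.
- We show that S³GD-MV reaches every accuracy above $C\max\{1,\Phi\}\|\boldsymbol\sigma\|_1/\sqrt B$ (Theorem 2). The proof controls the actual top-$K$ threshold and does not use uniform sampling.
- We deduce that the worst-case floor of top-$K$ exceeds that of random-$K$ by a factor of order at least $\sqrt{MK/N}$. This reverses the comparison suggested in [1].

## 2 S³GD-MV Algorithm

This section recalls the algorithm and illustrates the mechanism behind our results.

### 2.1 Preliminary

We minimize $f:\mathbb R^N\to\mathbb R$ and write $\bar g^t=\nabla f(x^t)$. In round $t$, worker $m$ obtains a stochastic gradient $\tilde g_m^t=\bar g^t+\zeta_m^t$.

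We call an instance *sampled* if $f(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi)$ for one finitely supported $\mathcal D$, and every $\tilde g_m^t$ averages $\nabla F(x^t;\xi)$ over $B$ fresh independent samples. The letters $c,C$ denote positive absolute constants that may change between statements.

### 2.2 Algorithm

**Error compensation:** Starting from $e_m^0=0$, worker $m$ forms $g_m^t=\tilde g_m^t+\eta e_m^t$.

**Selection:** It selects the $K$ coordinates of $g_m^t$ of largest magnitude, with ties going to the smaller index. Its threshold $\rho_m^t$ is the smallest selected magnitude. The new memory $e_m^{t+1}$ is $g_m^t$ with the selected coordinates set to zero. In particular, $\|e_m^{t+1}\|_\infty\le\rho_m^t$.

**Majority vote:** The vote $v_m^t$ equals $\operatorname{sgn}(g_m^t)$ on the selected coordinates and zero elsewhere. With $\operatorname{sgn}(0)=0$ and learning rate $\delta$, the update is

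$$x^{t+1}=x^t-\delta\,\operatorname{sgn}\Big(\sum_{m=1}^M v_m^t\Big).$$

### 2.3 The Cost of Abstention: Uncontested Elections

**Example 1:** Let $N=2$, $K=1$, $\eta=1$ and $\bar g^t=(1,1)$. Without noise, every worker alternates between $(2,1)$ and $(1,2)$ after the first round.

Give one worker the noise $(-5/2,-5/2)$ in a round where the others hold $(2,1)$. It holds $(-1/2,-3/2)$ and votes $-1$ on coordinate 2. Nobody else votes there, so that coordinate moves uphill however large $M$ is. The worker next holds $(1/2,1)$ and then $(3/2,1)$, after which its memory again equals everyone else's.

**Example 2:** A heuristic count predicts $\Phi$. Let every gradient component equal $\lambda$, and let the noise variance be $s^2$. Each coordinate is selected once per $1/\gamma$ rounds, at a threshold $\rho\approx\lambda/(\gamma+1-\eta)$. Synchronized workers move it downhill at rate $\gamma$. Outliers of size $\rho$ can reach it at total rate $Ms^2/\rho^2$. The two rates balance at $\lambda\approx\Phi s$.

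A lower bound must keep the workers synchronized forever, although every wrong vote resets a memory and outliers can overlap. An upper bound must handle uneven gradients, and noise that cancels the memory and collapses the threshold.

## 3 Noise Floor Analysis

We state the assumptions, then the lower and upper bounds with their supporting lemmas. The proofs are in Section 4.

### 3.1 Assumptions

**Assumption 1 (Lower bound).** $\Delta=f(x^0)-\inf f$ is finite.

**Assumption 2 (Coordinate-wise smoothness).** For a vector $\mathbf L$ with positive entries and all $x,y$,

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\sum_n\frac{L_n}2(y_n-x_n)^2 .$$

After rescaling coordinate $n$ by $\sqrt{L_n}$, this is the standard characterization of a 1-Lipschitz gradient. Cauchy–Schwarz then gives

$$\|\nabla f(x)-\nabla f(y)\|_1\le\|\mathbf L\|_1\|x-y\|_\infty.\tag{1}$$

**Assumption 3 (Unbiased gradients with finite variance).** Let $\mathcal F_t$ be the history through round $t$. For all $m,n,t$,

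$$\mathbb E[\zeta^t_{m,n}\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[(\zeta^t_{m,n})^2\mid\mathcal F_{t-1}]\le s^2:=\sigma^2/B.$$

In the notation of [1], $\|\boldsymbol\sigma\|_1=N\sigma$.

Assumption 3 is the usual condition on fresh gradients [4]. Park and Lee impose unbiasedness on the compensated vector $g_m^t$ instead. Example 1 shows that this can fail even without noise. We also omit their uniform sampling assumption.

### 3.2 Lower Bound for S³GD-MV

The main step is to make the algorithm climb a linear function.

**Lemma 1.** *Let $1/M\le\gamma\le1/32$, $\eta\in[0,1]$, $B\ge1$ and $\delta>0$. There are $\mu\in[0,1]^N$ with $\|\mu\|_1\ge cN$, a number $V\in(0,2N]$, and conditionally centered noise with coordinate variances at most $C/\Phi^2$, with the following property. When $\bar g^t\equiv\mu$, the rounds split into consecutive epochs such that:*

1. *within an epoch, $\langle\mu,x\rangle$ never falls more than $\delta V$ below its starting value;*
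2. *over epoch $i$ it increases by at least $\delta\Gamma_i$, where the $\Gamma_i$ are IID, $|\Gamma_i|\le V$ and $\mathbb E\Gamma_i\ge V/6$.*

*Proof.* See Section 4.1.

**Theorem 1 (Divergence below the floor).** *Let $1/M\le\gamma\le1/32$. Fix any $\eta\in[0,1]$, $B\ge1$, $\delta>0$, $L>0$ and*

$$0<\varepsilon\le c\,\Phi\,\|\boldsymbol\sigma\|_1/\sqrt B .$$

*There is an instance satisfying Assumptions 1–3, with $f$ convex, all $L_n=L$ and $\Delta\le C(\varepsilon^2/\|\mathbf L\|_1+\delta\varepsilon)$, on which, with probability at least $0.9$,*

$$\|\bar g^t\|_1=\varepsilon\ \text{ for all }t,\qquad f(x^t)\to\infty .$$

*If $1-\eta\le2\gamma$, and in particular if $\eta=1$, the instance is sampled.*

*Proof.* See Section 4.2.

For $1-\eta>2\gamma$, the noise in our instance is IID across workers, but it may depend on a worker's own earlier draws.

### 3.3 Matching Upper Bound

We analyze a window of $W$ rounds, renumbered $1,\dots,W$, conditionally on the past. The memories at its start are arbitrary. Put $\mu=\bar g^1$ and flip coordinate signs so that $\mu\ge0$. Define

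$$G=\|\mu\|_1,\qquad G_\lambda=\sum_{n:\,\mu_n\ge\lambda}\mu_n,\qquad U=W\delta\|\mathbf L\|_1,\qquad d_n=\max_{t\le W}|\bar g_n^t-\mu_n| .$$

Summing (1) over consecutive rounds gives $\sum_n d_n\le U$. Call $n$ *steady* if $d_n\le\mu_n/2$. The weights $\mu_n$ of the other coordinates sum to at most $2U$. Steadiness is used only in pathwise inequalities.

Let $h=\lceil1/(2(1-\eta))\rceil$, with $h=\infty$ for $\eta=1$. Then $1/(1-\eta)\le2h$. By Bernoulli's inequality, $\eta^j\ge1/2$ for $0\le j<h$.

Fix a worker and drop its index. Write

$$Z_n(r,t)=\sum_{j=r+1}^t\eta^{t-j}\zeta_n^j .$$

In the next two lemmas, $\tau$ is a stopping time and $I=\{\tau+1,\dots,\min(\tau+\ell,W)\}$.

**Lemma 2.** *Mark rounds $t_1<t_2<\cdots$ of $I$, where the decision to mark $t$ is $\mathcal F_t$-measurable, and put $t_0=\tau$. Then*

$$\mathbb E\Big[\sum_i Z_n(t_{i-1},t_i)^2\,\Big|\,\mathcal F_\tau\Big]\le\ell s^2 .$$

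Given $\lambda>0$ and an integer $1\le b\le h$, put $\theta_b=b\lambda/16$. Call round $t$ *$b$-low* if $\rho^t\le\theta_b$.

The *$b$-anchors* of $I$ are chosen greedily. The first is the first $b$-low round of $I$. Each later one is the first $b$-low round of $I$ at least $b$ rounds after the previous anchor. If there are $J$ anchors, then $I$ has at most $bJ$ rounds that are $b$-low.

**Lemma 3.** *Let $\mu_n\ge\lambda$. If $n$ is steady, let $X_n$ count the $b$-anchors $t$, other than the first, for which $n$ is not selected in $(t-b,t]$. Otherwise let $X_n=0$. Then*

$$\mathbb E[X_n\mid\mathcal F_\tau]\le\ell s^2/(4\theta_b^2).$$

*Proof of Lemmas 2 and 3.* See Section 4.3.

So a low threshold indicates that the large coordinates have just been selected. This fact replaces uniform sampling in both estimates below. Let $\mathrm{Gain}$ be the sum of $\mu_n$ over all selections made by worker 1 in the window.

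**Lemma 4.** *Suppose that $\max\{K\lambda,U,Ns\}\le G$, that $W\ge\max\{8/\gamma,\,2^{13}G/(K\lambda)\}$, and that $64s\le\lambda\min\{1,h\sqrt\gamma\}$. Then*

$$\mathbb E\,\mathrm{Gain}\ge2^{-12}\,WK\lambda G_\lambda/G-2WU .$$

*Proof.* See Section 4.4.

Call a selection of $n$ *wrong* if $g^t_{m,n}\le0$. Let $\mathrm{Loss}_m$ be the sum of $\mu_n$ over worker $m$'s wrong selections of steady coordinates.

**Lemma 5.** *Suppose that some $k\ge4K$ coordinates have $\mu_n\ge\lambda$, that $k\lambda\ge8U$, and that $64s\le\lambda$. Put $a=\min\{h,\lfloor k/(4K)\rfloor\}$. Then*

$$\mathbb E\,\mathrm{Loss}_m\le4G\,(1+Ws^2/\theta_a^2).$$

*Proof.* See Section 4.5.

**Theorem 2 (Convergence above the floor).** *Under Assumptions 1–3, for all $M\ge1$, $1\le K\le N$ and $\eta\in[0,1]$, let $\varepsilon,\delta>0$ satisfy*

$$\varepsilon\ge C\max\{1,\Phi\}\frac{\|\boldsymbol\sigma\|_1}{\sqrt B},\qquad \delta\le\frac{\gamma^2\varepsilon}{CM\|\mathbf L\|_1}.$$

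*Then the first round with $\|\bar g^t\|_1\le\varepsilon$ has expectation at most $C\Delta/(\gamma\delta\varepsilon)$.*

*Proof.* See Section 4.6.

The largest permitted $\delta$ gives $O(M\gamma^{-3}\Delta\|\mathbf L\|_1/\varepsilon^2)$ rounds. We do not claim that the factor $M\gamma^{-3}$ is optimal.

Call an accuracy $\varepsilon$ *attainable* if, for each $\mathbf L$, some constant learning rate reaches $\|\bar g^t\|_1\le\varepsilon$ almost surely on every instance. The *noise floor* is the infimum of the attainable accuracies. Since $\Phi\ge\sqrt{M\gamma}$, the two theorems match when $M\gamma\ge1$.

**Corollary 1.** *For $1/M\le\gamma\le1/32$ and all $\eta\in[0,1]$, the noise floor of S³GD-MV is $\Theta(\Phi\|\boldsymbol\sigma\|_1/\sqrt B)$.*

The condition $M\gamma\ge1$ says that a coordinate receives at least one vote per round on average. This is the regime recommended in [1, Example 2].

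### 3.4 Special Cases

#### 3.4.1 Full memory ($\eta=1$)

This choice minimizes $\Phi$, at $\Phi=\sqrt{MK/N}$. The dependence $\sqrt{K/N}$ anticipated in [1] is therefore real and cannot be improved, but it comes with a factor $\sqrt M$. To keep a given worst-case accuracy at fixed sparsity, the batch size *per worker* must grow linearly in $M$.

#### 3.4.2 Decaying memory ($\eta<1$)

Without memory, $\Phi=\Theta(\sqrt{MN/K})$, so sparsification amplifies the noise. Its worst-case benefit thus comes from accumulation, not from selection by magnitude. For fixed $\eta$, the function $\Phi$ is smallest at $\gamma=1-\eta$, whatever the value of $M$.

#### 3.4.3 The schedule of Park and Lee

Take $B=T$ and $\delta=(T\|\mathbf L\|_1)^{-1/2}$, with the other parameters fixed. For every $L>0$, Theorem 1 gives instances with $\Delta=O(1/T)$ and

$$\mathbb E\Big[\frac1T\sum_{t<T}\|\bar g^t\|_1\Big]\ge c\,\Phi\,\frac{\|\boldsymbol\sigma\|_1}{\sqrt T}.$$

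Under Assumptions 1–3, any bound of the form of [1, Theorem 1] therefore needs a noise coefficient $\Omega(\Phi)$. At the sparsity $\gamma\asymp M^{-2/3}$ of [1, Corollary 1], this is $\Omega(M^{1/6})$.

Our instances lie outside the hypotheses that [1] places on the algorithm's behavior. Marginal uniformity alone would not exclude them: randomly relabeling the coordinates, together with the tie order, makes every selection probability equal to $\gamma$. What they exploit is dependence between the selections of different workers.

### 3.5 Comparison with random-$K$ sparsification

Suppose each worker instead votes on an independent uniform $K$-subset, without memory. The following is the Markov argument of [2].

A vote on $n$ lacks the sign of $\bar g_n^t$ with probability at most $s/|\bar g_n^t|$. Given any positive turnout, the majority fails only if at least half the votes do, which has probability at most $2s/|\bar g_n^t|$. With $\alpha=1-(1-\gamma)^M$, Assumption 2 and telescoping give

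$$\mathbb E\Big[\frac1T\sum_{t<T}\|\bar g^t\|_1\Big]\le\frac{\Delta}{\alpha\delta T}+\frac{\delta\|\mathbf L\|_1}{2}+\frac{4\|\boldsymbol\sigma\|_1}{\sqrt B}.$$

**Table 1.** Worst-case noise floors in units of $\|\boldsymbol\sigma\|_1/\sqrt B$. The last two rows assume $1/M\le\gamma\le1/32$.

| Method | Floor |
|---|---|
| signSGD or random-$K$ signs, with majority vote | $O(1)$ |
| S³GD-MV, $\eta=1$ | $\Theta(\sqrt{MK/N})$ |
| S³GD-MV, $\eta=0$ | $\Theta(\sqrt{MN/K})$ |

## 4 Proofs of Theorems and Lemmas

### 4.1 Proof of Lemma 1

We use consecutive blocks of $K$ coordinates. All coordinates in a block receive identical gradients. Unused coordinates come last and receive zero. By the tie rule, each worker then selects one whole block per round.

Put $H_a=\sum_{j<a}\eta^j$ and $M_0=5\cdot2^{20}$. The *age* of a block is the number of rounds it has accumulated since its last selection, including the current round.

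The noise will consist of rare outliers and a centering term. We split a worker's value on a block into its *outlier part*, the discounted sum of outliers since the last selection, and its *background*, which is the rest. A block is *pending* if its outlier part is nonzero. A worker is *hit* once it has received an outlier in the current epoch.

#### Case A: $M\ge M_0$ and $1-\eta\le2\gamma$

**Blocks.** Let

$$Q=\lfloor\min\{1/(4\gamma),\,2^{-20}M\}\rfloor,\qquad P=2Q .$$

Then $Q\ge5$, $Q\ge c/\gamma$ and

$$\eta^{4Q}\ge(1-2\gamma)^{1/\gamma}\ge(15/16)^{32}>1/9 .$$

Use blocks $R_1,\dots,R_P$ with $\mu=1$, followed by *filler* blocks $D_1,\dots,D_P$ with $\mu=0$. Thus $\|\mu\|_1=PK\ge cN$. We call $R_1,\dots,R_Q$ *clock* blocks and $R_{Q+1},\dots,R_P$ *targets*.

**Noise.** For $x\in x^0+\delta\mathbb Z^N$, sum $(x^0_n-x_n)/\delta$ over the first coordinates $n$ of the clock blocks. Write the sum as $3Qi+r$ with $0\le r<3Q$.

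There is no noise unless $Q<r<2Q$. In that case put $u=r-Q+1$. For each *type* $d\in\{1,\dots,8\}$, define

$$w_d=144\times\begin{cases}
6Q-j&\text{on }R_j,\ u\le j\le Q,\\
(-1)^i\,4Q&\text{on }D_j,\ j\le d,\\
-(3Q-j)&\text{on }R_{Q+j},\ 1\le j\le Q,\\
(-1)^i\,Q&\text{on }D_j,\ j>d,\\
0&\text{elsewhere.}
\end{cases}$$

Let $\bar w$ be the mean of the eight vectors, and let $p=32/(M(Q-1))$. A sample is an outlier of type $d$ with probability $p/(8B)$, and its noise is then $Bw_d-p\bar w$. Otherwise its noise is $-p\bar w$.

The mini-batch noise is therefore the sum of $w_d$ over the outliers drawn, minus $p\bar w$. It is centered. Since $\Phi^2\le9M\gamma$, its coordinate variances are at most

$$p(864Q)^2\le C/(M\gamma)\le C/\Phi^2 .$$

**Invariant.** A worker is *in step* if it has no pending block and its memories on $R_1,\dots,R_P$ are nonnegative and nonincreasing. We show by induction over rounds that, for every outcome of the samples:

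- epoch $i=0,1,\dots$ starts with clock sum $3Qi$ and all workers in step;
- it has exactly $Q-1$ noisy rounds, with $u=2,\dots,Q$.

While this holds, the centering terms of one epoch have total magnitude at most $(Q-1)p\cdot864Q\le1/20$ on each coordinate.

On a filler they have one sign within an epoch, and their epoch totals are equal in magnitude and alternate in sign. So their sum over any time interval has magnitude at most $1/20$. A discounted sum is a convex combination of such interval sums. Hence filler backgrounds have magnitude at most $1/20$.

**Noise-free laps.** Suppose a worker is in step and the next $P$ rounds have no noise. We claim that it selects $R_1,\dots,R_P$ in order, with positive votes. We call this a *lap*.

In the $j$th of these rounds, $R_j$ has value at least $H_j\ge1$. Later $R$-blocks have no larger value and lose ties. Earlier ones have value at most $H_{j-1}$, and fillers have magnitude at most $1/20$. This proves the claim.

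Each epoch begins with such a lap, during which $r$ rises from $0$ to $Q$. Number the rounds after it $1,\dots,4Q$. We show next that every worker votes $+1$ on $R_j$ in round $j\le Q$. The noisy rounds are then $2,\dots,Q$, with $u$ equal to the round number.

**Workers not yet hit.** In round $j\le P$, block $R_j$ has age $P$ and value at least $H_P-1/20$. Every other block has magnitude at most $H_{P-1}+1/20$. Since $H_P-H_{P-1}>1/9$, the worker votes $+1$ on $R_j$.

No $R$-block receives a centering term after this selection. A worker that is never hit is therefore in step after round $P$.

**Hit workers.** Suppose a worker is first hit in round $u$. Then $R_u,\dots,R_P$ and all fillers become pending.

In a round $t\le4Q$, let $\omega$ be the sum of $\eta^{t-t'}$ over the outliers it has received in this epoch, where $t'$ is the arrival round. Put $A=144\omega\ge16$. Inductively, every pending block has received all these outliers. The magnitudes of the outlier parts are therefore:

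- $A(6Q-j)\ge5AQ$ on a pending clock block $R_j$;
- $A(3Q-j)\in[2AQ,3AQ]$ on a pending target $R_{Q+j}$;
- between $AQ$ and $4AQ$ on a pending filler.

All ages are at most $6Q$, so all backgrounds have magnitude at most $7Q<AQ/2$. Thus pending blocks beat all others and vote with the sign of their outlier part. Pending clock blocks beat targets and fillers.

Consecutive pending clock blocks, or consecutive pending targets, have ages differing by one. Their backgrounds differ by less than 2, while their outlier parts differ by $A$. They are therefore selected in index order.

So the worker votes $+1$ on $R_u,\dots,R_Q$ in rounds $u,\dots,Q$. It spends rounds $Q+1,\dots,4Q$ on the $3Q$ targets and fillers, and it takes the targets in order with negative votes.

After round $4Q$ nothing is pending. The $R$-blocks were last selected in index order and have received no centering since, so the worker is in step. This holds for any number and any mixture of outliers.

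**End of the epoch.** If some worker was not hit, all such workers perform a lap in rounds $P+1,\dots,2P$. If every worker was hit, $r$ stays at $2Q$ through round $4Q$. All workers then perform a lap, which we include in the epoch. In both cases the clock sum becomes $3Q(i+1)$, which proves the invariant.

**Ascent.** Each $R$-block receives positive votes in at most three rounds of an epoch. The total descent of $\langle\mu,x\rangle$ is thus at most $\delta V$, with $V=6QK$.

Call type $d$ *represented* if some worker receives exactly one outlier in the epoch, and that outlier has type $d$. This worker selects $D_1,\dots,D_d$ before the targets and the other fillers after them. It therefore votes $-1$ on each target $R_j$ in round $j+d$.

Among rounds $1,\dots,4Q$, positive votes on $R_j$ occur only in rounds $j$ and $j+P$. Since $1\le d<P$, the negative vote wins. If $Y$ types are represented, we may take

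$$\Gamma_i=QK(Y-6).$$

These variables are IID, because they depend only on the fresh samples in each epoch's noisy rounds. A given worker represents a given type with probability at least $(4/M)(1-32/M)\ge3/M$. Hence $\mathbb EY\ge8(1-e^{-3})>7$ and $\mathbb E\Gamma_i\ge V/6$.

#### Case B: $M\ge M_0$ and $1-\eta>2\gamma$

**Blocks.** Put $H=1/(1-\eta)$, $P=\lceil H/2\rceil$ and $S=\lfloor1/(\gamma P)\rfloor-1$. Then

$$P\le H\le2P,\qquad \eta^{P-1}\ge\tfrac12,\qquad H_P\ge(1-e^{-1/2})H>H/3,$$

$$SP>1/(2\gamma)-2\ge\max\{14,\ 0.4/\gamma\}.$$

Use $P$ *carrier* blocks with $\mu=1$ and no noise. Follow them with $S$ groups of $P$ target blocks with $\mu=1/4$. Then $\|\mu\|_1\ge N/10$.

**Noise.** Epochs have $2P$ rounds. Let $w_j$ equal $-6(2P-i)$ on the $i$th block of group $j$, and zero elsewhere.

In each of the first $P$ rounds of an epoch, a worker not yet hit receives an outlier with probability $p=96/(MP)$. The outlier is $w_j$ for a uniform $j$. In every such round we subtract the mean. There is no other noise. The coordinate variances are at most

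$$(p/S)(12P)^2\le C\gamma H^2/M\le C/\Phi^2 .$$

The centering term lies in $[0,1/12]$. In the $t$th round of the run, target backgrounds thus lie in $[0,H_t/3]$.

**Selections.** Some carrier always has age at least $\min\{t,P\}$, and hence value greater than $H_t/3$. A worker with nothing pending therefore selects its oldest carrier. So it takes the carriers in cyclic order.

For $P$ rounds from a hit, each pending block has magnitude at least $3P-H/3>H$, and beats all non-pending blocks. Consecutive pending blocks have outlier parts differing by at least 3. Inductively, they were last selected in consecutive rounds or never. Their backgrounds thus differ by at most $1/3+6pH/S<1$.

A worker hit in round $u$ on group $j$ therefore votes $-1$ on that group's blocks, in order, in rounds $u,\dots,u+P-1$. Each absence from the carriers lasts exactly $P$ rounds. Hence all workers that select a carrier in a given round select the same one.

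**Ascent.** Targets never receive positive votes, so the descent per epoch is at most $\delta V$, with $V=2PK$. Each pair $(u,j)$ used by some worker causes $P$ upward block moves, worth $\delta K/4$ each. Distinct pairs cause distinct moves.

Split the $SP$ pairs into 12 classes of at least $SP/24$ pairs each, and let $Y$ be the number of classes used. We may take $\Gamma_i=PK(Y/4-2)$. These variables are IID.

A worker uses a given pair with probability $(1-p)^{u-1}p/S\ge3p/(4S)$. It thus uses a given class with probability at least $3/M$. Hence $\mathbb EY\ge12(1-e^{-3})>11$ and $\mathbb E\Gamma_i\ge V/6$.

#### Case C: $M<M_0$

Now $\gamma>1/M_0$ and $\Phi\le2M_0$, so a skewed-noise example as in [3] suffices.

Use one block, with $\mu=1$. A sample gradient on it equals $8MB-1$ with probability $1/(4MB)$, and $-1$ otherwise. Its mean is 1, and the mini-batch variance is at most $16M\le C/\Phi^2$.

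This block is always selected, so the memory stays zero. Let each round be an epoch and let $V=K$. Set $\Gamma_i=K$ if no worker draws an outlier, and $\Gamma_i=-K$ otherwise. The first event has probability at least $3/4$, so $\mathbb E\Gamma_i\ge V/2$. ∎

### 4.2 Proof of Theorem 1

Multiply $\mu$, the noise, $V$ and the $\Gamma_i$ of Lemma 1 by $\varepsilon/\|\mu\|_1$. No selection or vote changes. Now $\|\mu\|_1=\varepsilon$, $\|\mu\|_\infty\le C\varepsilon/N$ and $V\le C\varepsilon$. The variance is at most $C\varepsilon^2/(N\Phi)^2$, which is at most $s^2/4$ if $c$ is small enough.

Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we have $\mathbb E\,e^{-\Gamma_i/(6V)}\le1$. By the maximal inequality for nonnegative supermartingales, all partial sums of the $\Gamma_i$ exceed $-18V$ with probability at least $1-e^{-3}$. By the strong law of large numbers they tend to infinity. So, with probability at least $0.9$, the quantity $\langle\mu,x^t-x^0\rangle$ stays above $-19\delta V$ and tends to infinity.

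Let $z_0=\|\mu\|_2^2/L$ and $f(x)=\varphi(\langle\mu,x\rangle)$, where

$$\varphi(z)=\begin{cases}z^2/(2z_0),&|z|\le z_0,\\ |z|-z_0/2,&|z|>z_0.\end{cases}$$

This $f$ is convex and nonnegative, and its gradient is $L$-Lipschitz. Choose $x^0$ with $\langle\mu,x^0\rangle=z_0+19\delta V$. Then $\Delta=z_0/2+19\delta V$ obeys the stated bound. On the event above, the iterates stay where $\nabla f=\mu$, so the run agrees with the run in Lemma 1.

It remains to realize Cases A and C by sample losses. Let $z(y,\xi)$ be the sample noise at $y\in x^0+\delta\mathbb Z^N$. Take a smooth $\psi:\mathbb R^N\to[0,1]$ supported in $(-\frac12,\frac12)^N$ with $\psi(0)=1$, and set

$$F(x;\xi)=f(x)+\sum_y\psi\Big(\frac{x-y}{\delta}\Big)\sum_n z_n(y,\xi)\,q\sin\frac{x_n-y_n}{q}.$$

Then $\mathbb EF=f$, and $\nabla F(y;\xi)=\nabla f(y)+z(y,\xi)$ at every lattice point. At any $x$, each partial derivative has standard deviation at most $(1+Nq\sup\|\nabla\psi\|_\infty/\delta)\,\sigma/2$. This is at most $\sigma$ for small $q>0$. ∎

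### 4.3 Proof of Lemmas 2 and 3

For Lemma 2, track the sum of the squares of the completed pieces and of the piece in progress. In one round, either the current piece $z$ becomes $\eta z+\zeta_n^t$, or it has just been completed and a new piece $\zeta_n^t$ starts. Which case occurs is known from $\mathcal F_{t-1}$. In both cases the conditional expected increase is at most $s^2$. Summing over $I$ proves the claim.

For Lemma 3, mark the anchors and the selections of $n$. Let $t$ be an anchor counted by $X_n$, and let $r$ be the previous mark. Then $r\le t-b$ and $|e_n^{r+1}|\le\theta_b$, and

$$g_n^t=\eta^{t-r}e_n^{r+1}+\sum_{j=r+1}^t\eta^{t-j}\bar g_n^j+Z_n(r,t).$$

Since $n$ is steady and $b\le h$, the middle sum is at least $b\lambda/4=4\theta_b$. Since $n$ is not selected at $t$, we have $|g_n^t|\le\theta_b$. Hence $Z_n(r,t)\le-2\theta_b$, and Lemma 2 gives the bound. ∎

### 4.4 Proof of Lemma 4

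Let $b_0=\lceil512G/(K\lambda)\rceil$ and $b=\min\{b_0,h\}$. We first bound the number of rounds that are not $b$-low.

Each such round has $K$ selections of magnitude above $\theta_b$. At a selection that is not the coordinate's first in the window, write $g_n^t=D+Z$. Here $D$ and $Z$ are the discounted sums of true gradients and of noise since the previous selection. Every selection in question belongs to at least one of three classes.

**(a) First selections.** There are at most $N\le KW/8$ of these.

**(b) Selections with $|Z|\ge\theta_b/2$.** By Lemma 2, their expected number is at most $4NWs^2/\theta_b^2$. This is at most $KW/4$ because $s\le\sqrt\gamma\,\theta_b/4$. For $b=h$ that inequality is a hypothesis. For $b=b_0$ it follows from $\theta_b\ge32G/K$ and $Ns\le G$.

**(c) Selections with $|D|>\theta_b/2$.** Suppose first that $b=b_0$. The values $|D|$ sum to at most $\sum_t\|\bar g^t\|_1\le2WG$, so there are at most $4WG/\theta_b\le KW/8$ such selections.

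Suppose next that $b=h<b_0$. Then $|D|\le2h(\mu_n+d_n)$ forces $\mu_n+d_n>\lambda/64$. If the expected number of these selections exceeds $KW/8$, then $\mathbb E\,\mathrm{Gain}\ge WK\lambda/512-WU$, and the lemma follows from $G_\lambda\le G$. So we may again assume the bound $KW/8$.

It follows that at least $W/2$ rounds are $b$-low in expectation. The number $J$ of $b$-anchors of the window therefore satisfies $\mathbb EJ\ge W/(2b)$.

A steady coordinate with $\mu_n\ge\lambda$ is selected at least $J-1-X_n$ times. The unsteady coordinates have total weight at most $2U$, and $J\le W$. Lemma 3 now gives

$$\mathbb E\,\mathrm{Gain}\ge G_\lambda\Big(\frac W{2b}-1-\frac{64Ws^2}{b^2\lambda^2}\Big)-2WU\ge\frac{G_\lambda W}{4b}-2WU,$$

where we used $W\ge8b$ and $64s\le\lambda$. Finally, $b\le513G/(K\lambda)$. ∎

### 4.5 Proof of Lemma 5

Suppose a steady coordinate $n$ is wrongly selected at $t$, and its previous selection was at $r\ge1$. Its accumulated true gradient is at least $\mu_n/2$, while $g_n^t\le-\rho^t$. Hence

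$$|Z_n(r,t)|\ge\rho^t+\mu_n/2.\tag{2}$$

**Low thresholds are rare.** Fix $k$ coordinates with $\mu_n\ge\lambda$. At most $2U/\lambda\le k/4$ of them are unsteady. For $b\le a$, at most $bK\le k/4$ of them are selected in any $b$ rounds.

Every $b$-anchor after the first is therefore counted by at least $k/2$ of the corresponding $X_n$. By Lemma 3, the number $J$ of $b$-anchors of $I$ satisfies

$$\mathbb E[J\mid\mathcal F_\tau]\le1+\frac{\ell s^2}{2\theta_b^2}.\tag{3}$$

**Rounds with a high threshold.** First selections in the window contribute at most $G$ to $\mathrm{Loss}_m$. By (2) and Lemma 2, the other wrong selections in rounds that are not $a$-low contribute at most $GWs^2/\theta_a^2$ in expectation.

**Rounds with a low threshold.** Every $a$-low round lies in $[\tau,\tau+a)$ for some $a$-anchor $\tau$ of the window. We show that, given $\mathcal F_\tau$, these rounds contribute at most $3G$ in expectation.

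Let $I$ consist of the next $a$ rounds after $\tau$, cut off at $W$. Put $b=\lceil\sqrt a\rceil$, so that $b\le a\le b^2\le4a$ and $as^2/\theta_b^2\le1/16$. There are four contributions.

1. Round $\tau$ contributes at most $G$.
2. First selections within $I$ contribute at most $G$.
3. Later wrong selections with $|Z_n|>\theta_b$ contribute at most $G/16$ in expectation, by Lemma 2.
4. By (2), each remaining wrong selection has $\mu_n\le2\theta_b$ and occurs in a $b$-low round. By (3), $I$ has at most $2b$ such rounds in expectation. The expected contribution is at most $2b\cdot K\cdot2\theta_b\le Ka\lambda\le k\lambda/4\le G/4$.

Applying (3) to the $a$-anchors of the whole window, we obtain

$$\mathbb E\,\mathrm{Loss}_m\le G+\frac{GWs^2}{\theta_a^2}+3G\Big(1+\frac{Ws^2}{2\theta_a^2}\Big)\le4G\Big(1+\frac{Ws^2}{\theta_a^2}\Big).\qquad∎$$

### 4.6 Proof of Theorem 2

Put $c_1=2^{-22}$ and $W=\lceil C_1M/\gamma\rceil$. We first take the absolute constant $C_1$ large, and then take the constant $C$ of the theorem large in terms of $C_1$. In a window with $G\ge\varepsilon$,

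$$M\le\frac{\gamma W}{C_1},\qquad U\le\frac{2C_1}{C}\gamma G,\qquad\max\{1,\Phi\}\,Ns\le\frac GC.\tag{4}$$

Since $1/(h\sqrt\gamma)\le2\Phi$, the hypotheses of Lemma 4 hold for every $\lambda\in[c_1G/N,\,G/K]$.

Let $\mathrm{Loss}$ be the sum of $\mu_n$ over the pairs $(t,n)$ at which some worker makes a wrong selection. At any other pair the majority is nonnegative, and it equals 1 if worker 1 selects $n$. Assumption 2 and $\sum_n d_n\le U$ therefore give

$$f(x^{W+1})-f(x^1)\le-\delta\,(\mathrm{Gain}-2\,\mathrm{Loss}-2WU).\tag{5}$$

We show that the bracket has expectation at least $cW\gamma G$. Order the weights as $\mu_1\ge\dots\ge\mu_N$.

**Concentrated gradient: $\sum_{n>4K}\mu_n\le4c_1G$.** Take $\lambda=G/(16K)$. Then $G_\lambda\ge G/2$, so Lemma 4 gives

$$\mathbb E\,\mathrm{Gain}\ge2^{-17}WG-2WU .$$

Coordinates that are unsteady or have $n>4K$ contribute at most $2WU+2^{-20}WG$ to $\mathrm{Loss}$.

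Let $n\le4K$ with $\mu_n>0$. Inequality (2) does not use the hypotheses of Lemma 5. Together with Lemma 2, it bounds the expected contribution of $n$, on the event that $n$ is steady, by

$$\mu_n\min\{W,\ M+4MWs^2/\mu_n^2\}\le M\mu_n+2W\sqrt M\,s .$$

Since $K\sqrt M\le\Phi N$, we get

$$\mathbb E\,\mathrm{Loss}\le2^{-20}WG+2WU+MG+8WG/C .$$

By (4), the bracket in (5) has expectation at least $2^{-18}WG$.

**Spread gradient: $\sum_{n>4K}\mu_n>4c_1G$.** Choose $k>4K$ maximizing $k^{3/4}\mu_k$, and put $\lambda=\mu_k$ and $y=k/N$. Then

$$4c_1G<k^{3/4}\lambda\sum_{n\le N}n^{-3/4}\le4N^{1/4}k^{3/4}\lambda,$$

so $\lambda\ge c_1y^{-3/4}G/N$. Also $K\lambda\le k\lambda\le G$ and $k\lambda\ge c_1\gamma G\ge8U$. Both Lemmas 4 and 5 apply.

Write $\Pi=c_1^2\gamma Gy^{-1/2}$, so that $\Pi\ge c_1^2\gamma G$. From $G_\lambda\ge k\lambda$ we get

$$\mathbb E\,\mathrm{Gain}\ge2^{-12}W\Pi-2WU .$$

The integer $a$ of Lemma 5 satisfies $1/a\le2(1-\eta)+8\gamma/y\le8(\gamma+1-\eta)/y$. Using $M(\gamma+1-\eta)^2=\gamma\Phi^2$,

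$$\frac{Ms^2}{(a\lambda)^2}\le\frac{64\,\gamma\,y^{-1/2}}{c_1^2}\Big(\frac{\Phi Ns}{G}\Big)^2\le\frac{64\,\Pi}{c_1^4C^2G}.$$

Summing Lemma 5 over the workers and adding the unsteady coordinates gives

$$\mathbb E\,\mathrm{Loss}\le2WU+4MG+2^{16}c_1^{-4}C^{-2}\,W\Pi .$$

By (4), the bracket in (5) has expectation at least $2^{-13}W\Pi$.

**Stopping.** Split the run into consecutive windows. Let $i^\star$ be the first $i\ge0$ with $\|\bar g^{iW}\|_1\le\varepsilon$. Each earlier window lowers $f$ by at least $c\delta W\gamma\varepsilon$ in conditional expectation. Telescoping gives, for every $j$,

$$c\,\delta W\gamma\varepsilon\;\mathbb E\min\{i^\star,j\}\le\Delta .$$

Letting $j\to\infty$ yields $\mathbb E[Wi^\star]\le\Delta/(c\gamma\delta\varepsilon)$. ∎

## 5 Conclusion

For $1/M\le\gamma\le1/32$, we determined the worst-case noise floor of S³GD-MV up to absolute constants, jointly in the number of workers, the sparsity, the error weight and the batch size. Accumulation yields a factor $\sqrt{K/N}$ and no more, while uncontested votes cost a factor $\sqrt M$.

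These are worst-case scaling laws with large constants, and they do not predict behavior on a particular benchmark. The sampled instance has a smooth mean loss, but its individual sample losses are not uniformly smooth. The upper bound concerns the best iterate rather than the time average.

Three questions remain open: the exact floor when $MK<N$, the floor for unequal coordinate variances, and whether sampled instances attain the bound when $1-\eta>2\gamma$.

## References

[1] C. Park and N. Lee, "Sparse-SignSGD with majority vote for communication-efficient distributed learning," arXiv:2302.07475, 2023.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," ICML, 2018.

[3] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," ICML, 2019.

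[4] H. Tao, D. Yu, and L. Zhang, "When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds," arXiv:2605.06615, 2026.

[5] W. Jiang, Z. Li, and L. Zhang, "Revisiting distributed sign-based variance reduction," arXiv:2609.18656, 2026.

[6] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," NeurIPS, 2018.

[7] D. Alistarh, T. Hoefler, M. Johansson, S. Khirirat, N. Konstantinov, and C. Renggli, "The convergence of sparsified gradient methods," NeurIPS, 2018.

[8] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," arXiv:2002.12410, 2020.

[9] C.-Y. Chen et al., "ScaleCom: Scalable sparsified gradient compression for communication-efficient distributed training," arXiv:2104.11125, 2021.

[10] R. Jin, X. He, C. Zhong, Z. Zhang, T. Quek, and H. Dai, "Magnitude matters: Fixing signSGD through magnitude-aware sparsification in the presence of data heterogeneity," arXiv:2302.09634, 2023.

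[11] A. Koloskova, H. Hendrikx, and S. U. Stich, "Revisiting gradient clipping: Stochastic bias and tight convergence guarantees," ICML, 2023.
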